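# SHARP LIMITS OF PERTURBATION RESAMPLING FOR CUBE ROOT ESTIMATION OF A LINEAR TREATMENT REGIME

Claude

*Autonomous unpublished manuscript*

**Abstract:** A linear individualized treatment regime (ITR) is often estimated by maximizing an empirical value function, and the variance of its coefficients by repeating the maximization with random weights. Such resampling is inconsistent at the cube root rate. We determine how large the resulting bias can be for the supervised estimator with a known propensity score, under standard regularity conditions. Suppose the weights have coefficient of variation $\tau$. Over all models of finite dimension, the mean of the limiting variance estimate, divided by the true asymptotic variance, ranges over exactly the open interval
$$\big(\tau^2(1+\tau^2)^{-1/3},\ (1+\tau^2)^{2/3}\big).$$
Every value occurs in a randomized trial with a linear outcome model and normal errors. Sharpness of the lower endpoint follows from a construction, in large dimension, in which one coefficient of the cube root limit is arbitrarily close to a linear function of the Gaussian noise. Consequently, $\mathrm{Beta}(\sqrt2-1,1)$ weights can give nominal 95% Wald intervals with asymptotic coverage near 91.9%. We also prove a lower bound for every variance estimate that is a fixed continuous function of a coefficient's rescaled perturbation errors.

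*Key words and phrases:* Cube root asymptotics, Noise sensitivity, Optimal treatment regime, Perturbation resampling.

## 1. Introduction

An individualized treatment regime assigns treatment according to a patient's characteristics. Linear regimes are attractive because their coefficients show which characteristics drive the decision, and reading them in this way requires standard errors. Direct search estimates the coefficients by maximizing an empirical value function (Zhang et al., 2012). Since that function is discontinuous, the estimator converges at rate $n^{-1/3}$, and its limit maximizes a Gaussian process with a quadratic drift (Kim and Pollard, 1990).

Li, Peng and Zhou (2025) study supervised and semi-supervised estimators of this kind. They estimate variances by the perturbation method of Jin, Ying and Wei (2001), using $\mathrm{Beta}(\sqrt2-1,1)$ weights, whose coefficient of variation is one. They state that the perturbed estimator reproduces the limit distribution. In their simulations the estimated standard errors are close to the true ones, and quantile-based intervals mostly overcover.

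However, ordinary resampling is known to be inconsistent in cube root problems (Abrevaya and Huang, 2005; Léger and MacGibbon, 2006; Sen, Banerjee and Woodroofe, 2010). The available repairs require tuning. They use smaller resamples (Lee and Pun, 2006), a reshaped criterion (Cattaneo, Jansson and Nagasawa, 2020; Cheng and Yang, 2024) or smoothing (Wu and Wang, 2021). The error of unrepaired methods has mainly been studied numerically in particular models, where percentile intervals and related credible intervals overcover (Léger and MacGibbon, 2006; Chakraborty and Ghosal, 2021; Groeneboom and Jongbloed, 2023; Chiang and Rafi, 2026). With one free coefficient there is only one limit problem up to scale. With several there are infinitely many, and to our knowledge their best and worst cases have not been determined.

This paper finds the exact range of the asymptotic bias of the perturbation variance, for the supervised estimator with a known propensity score. The bounds themselves follow quickly from scaling and the Wiener chaos expansion. The main work is to show that they cannot be improved. This requires a cube root problem in which a coefficient is almost linear in the noise, although the criterion is as rough as Brownian motion in every direction.

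The construction was suggested by the physics of random potentials (Mézard and Parisi, 1991). Its proof uses the connection between delocalized maximizers and small fluctuations of the maximum (Chatterjee, 2014). It also compares systems that differ in one coordinate, as in the cavity method (Aizenman, Sims and Starr, 2003). No result of spin glass theory is assumed.

Section 2 defines the estimators and their limit problem. Section 3 gives the bounds and their sharpness. Section 4 draws consequences for variance estimation and coverage, and Section 5 concludes. Conditions and proofs are in the Supplementary Material.

## 2. Methodology

### 2.1 Notations and data representation

We observe iid copies $Z_1,\dots,Z_n$ of $Z=(X,Y,A)$, with covariates $X\in\mathbb R^p$, outcome $Y$ and treatment $A\in\{0,1\}$. The propensity score $\pi(X)=\Pr(A=1\mid X)$ is known. Write $|\cdot|$ for the Euclidean norm and $D(X)=E(Y\mid X,A=1)-E(Y\mid X,A=0)$.

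For $|\beta|=1$, let $d_\beta(X)=I(\beta'X\ge0)$. The target $\beta_0$ maximizes $\Delta(\beta)=E\{D(X)d_\beta(X)\}$. Given a working model $\nu(X,\theta)$ for the control outcome, put
$$V(Z,\theta)=\frac{\{Y-\nu(X,\theta)\}\{A-\pi(X)\}}{\pi(X)\{1-\pi(X)\}}.$$
Then $E\{V(Z,\theta)\mid X\}=D(X)$ for every $\theta$. The supervised estimator $\hat\beta$ of Li et al. (2025) maximizes $\sum_iV(Z_i,\hat\theta)d_\beta(X_i)$.

### 2.2 Perturbed and averaged estimation

Let the $\xi_i^b$ be iid nonnegative weights, independent of the data, with
$$\tau^2=\operatorname{Var}(\xi)/(E\xi)^2\in(0,\infty).$$
For $b=1,\dots,B$, let $\hat\beta^b$ maximize $\sum_i\xi_i^bV(Z_i,\hat\theta^b)d_\beta(X_i)$, where $\hat\theta^b$ is either $\hat\theta$ or a reweighted refit. Define
$$\bar\beta=\frac1B\sum_b\hat\beta^b,\qquad 
\hat\Sigma=\frac1{B-1}\sum_b(\hat\beta^b-\bar\beta)(\hat\beta^b-\bar\beta)'.$$
Exponential weights have $\tau=1$. $\mathrm{Beta}(a,1)$ weights have $\tau^2=1/\{a(a+2)\}$.

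### 2.3 The Gaussian limit problem

A *limit problem* on $\mathbb R^k$ consists of a positive definite matrix $H$ and a norm
$$L(t)=\int|t'\omega|\,\mu(d\omega),\tag{2.1}$$
where $\mu$ is a finite measure on the unit sphere. Let $G$ be the continuous centered Gaussian process with $G(0)=0$ and variogram $E\{G(s)-G(t)\}^2=L(s-t)$. Let $G^1,G^2,\dots$ be independent copies. Put
$$T(G)=\arg\max_t\{G(t)-t'Ht/2\},\qquad T=T(G),\qquad T^b=T(G+\tau G^b).$$
Let $\Sigma=\operatorname{Cov}(T)$, and let $S$ be the sample covariance matrix of $T^1,\dots,T^B$. For $c\ne0$, the quantity of interest is
$$R=\frac{E(c'Sc)}{c'\Sigma c}.$$
It does not depend on $B\ge2$, and it would equal one if perturbation were consistent.

Call $G_\rho=\rho G+(1-\rho^2)^{1/2}G^1$ a *$\rho$-correlated copy* of $G$, and set $\Psi_c(\rho)=\operatorname{Corr}\{c'T(G),c'T(G_\rho)\}$.

**Lemma 1.** *In every limit problem, $0<c'\Sigma c<\infty$ and $\Psi_c(\rho)=\sum_{j\ge1}w_j\rho^j$, where $w_j\ge0$, $\sum_jw_j=1$ and $w_1<1$. Moreover, $\operatorname{Cov}(T^b)=(1+\tau^2)^{2/3}\Sigma$ and*
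$$R=(1+\tau^2)^{2/3}\Big\{1-\Psi_c\Big(\frac1{1+\tau^2}\Big)\Big\}.\tag{2.2}$$

Here $w_1$ is the fraction of the variance of $c'T$ explained by the best linear functional of $G$.

## 3. Asymptotic Properties

Conditions C1–C4 in Section S1 require bounded covariates, fourth moments, a unique optimum with nondegenerate curvature, and the usual local covariance limit. They define a limit problem on $\beta_0^\perp$. The model, its dimension, $\tau$ and $B$ are fixed as $n\to\infty$.

**Theorem 1.** *Assume C1–C4. Let $B\ge2$ and $0\ne c\in\beta_0^\perp$.*

*(a) $n^{1/3}(\hat\beta-\beta_0,\hat\beta^1-\beta_0,\dots,\hat\beta^B-\beta_0)\xrightarrow{d}(T,T^1,\dots,T^B)$. Hence $n^{2/3}\hat\Sigma\xrightarrow{d}S$.*

*(b) The variance ratio satisfies*
$$\frac{\tau^2}{(1+\tau^2)^{1/3}}<R<(1+\tau^2)^{2/3}.\tag{3.1}$$

*(c) The limit of $n^{1/3}c'(\bar\beta-\beta_0)$ has mean zero and variance $\{(1+\tau^2)^{2/3}-(1-1/B)R\}\,c'\Sigma c$.*

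Part (a) is the weighted version of the limit found by Abrevaya and Huang (2005) and Léger and MacGibbon (2006). For $\tau=1$, part (b) places $R^{1/2}$ between 0.89 and 1.26. Rough agreement of standard errors in a simulation is therefore weak evidence of consistency.

For the examples, a *linear trial* is a model satisfying C1–C4 in which
$$Y=A\,\beta_0'X+\sigma\mathcal E,\qquad A\sim\mathrm{Bernoulli}(1/2),\qquad \mathcal E\sim N(0,1).$$
Here $X,A,\mathcal E$ are independent, $\beta_0=e_p$, and $X$ has a smooth, compactly supported density. The working model is fitted by least squares in the control arm. In a linear trial we always consider the first coefficient, $c=e_1$.

**Theorem 2.** *Let $\delta>0$.*

*(a) There is a linear trial, of dimension depending on $\delta$, with $w_1>1-\delta$. Equivalently, some $\mathcal L$ in the closed linear span of $\{G(t)\}$ satisfies $E(T_1-\mathcal L)^2<\delta\,ET_1^2$.*

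*(b) There is a linear trial with $p=3$ and $\Psi_{e_1}(1/2)<\delta$.*

*(c) For every $\tau>0$, each number in the open interval (3.1) is the value of $R$ in some linear trial.*

The example behind (a) has three blocks of parameters, $a\in\mathbb R$, $u\in\mathbb R^d$ and $y\in\mathbb R^m$. Its criterion is
$$U(u,y)+\epsilon W(a,u)-\frac K2|u|^2-\frac12|y|^2-\frac{\epsilon\kappa}2a^2.\tag{3.2}$$
Here $U$ and $W$ are independent *Lévy fields*, that is, processes as in Section 2.3 whose variogram is the Euclidean norm. We take $K$ large, $\epsilon=K^{-1/6}$, $d\asymp K^2$ and $m\asymp K$.

The weakly penalized block $y$ makes the maximum insensitive to small shifts in the center of the penalty on $u$. By convexity, a random shift then moves the maximizing $u$ in an almost orthogonal direction. As a result, maximizing over $u$ acts on the weak field $W$ like averaging over a sphere. That average is linear in $W$ and, in the limit, smooth in $a$. For large $\kappa$, the maximizing $a$ is nearly proportional to its derivative at zero.

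**Remark 1.** Li et al. (2025) state limits for their semi-supervised estimators in which $L$ is multiplied by a constant. A positive constant does not change $R$. Our bounds therefore apply to any estimator satisfying Theorem 1(a) with a positive multiple of $L$. We have not verified that joint convergence for their kernel-imputed criteria.

## 4. Variance Estimation

Theorems 1 and 2 determine which weights avoid understating the variance on average. They also determine the guaranteed gain from averaging the perturbed estimates.

**Corollary 1.** *Consider all models satisfying C1–C4 and all $0\ne c\in\beta_0^\perp$.*

*(a) $R\ge1$ in all of them if and only if $\tau^2\ge x_0$, where $x_0=1.3247\ldots$ is the real root of $x^3=x+1$. For $\mathrm{Beta}(a,1)$ weights, this means $a\le x_0-1=0.3247\ldots$.*

*(b) The asymptotic variance of $c'\bar\beta$ is less than $(1+\tau^2)^{-1/3}(1+\tau^2/B)$ times that of $c'\hat\beta$. No smaller constant is valid for all of them.*

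The choice $a=\sqrt2-1$ fails the condition in (a). On the other hand, with these weights and $B\ge4$, the average $\bar\beta$ has smaller asymptotic variance than $\hat\beta$ in every such model, without unlabeled data. Gains from averaging irregular estimators are known (Bühlmann and Yu, 2002; Shi, Lu and Song, 2018), and they need not be uniform over models at a given sample size (Banerjee, Durot and Sen, 2019). The new content of (b) is the optimality of the constant.

We next consider coverage. Let $z=\Phi^{-1}(1-\alpha/2)$, where $\Phi$ is the standard normal distribution function. For $w\in[0,1]$, put
$$R_w=(1+\tau^2-w)(1+\tau^2)^{-1/3}.$$

**Theorem 3.** *Fix $\tau>0$, $w\in[0,1]$, $\alpha\in(0,1)$ and $\delta>0$. There are a linear trial and an integer $B_0$ such that the following hold for each $B\ge B_0$ and all sufficiently large $n$.*

*(a) The coverage of $\hat\beta_1\pm z\hat\Sigma_{11}^{1/2}$ is within $\delta$ of $2\Phi(zR_w^{1/2})-1$.*

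*(b) The coverage of the interval between the empirical $\alpha/2$ and $1-\alpha/2$ quantiles of the $\hat\beta_1^b$ is within $\delta$ of $2\Phi[z\{(1+\tau^2-w)/w\}^{1/2}]-1$, read as one when $w=0$.*

Take $\tau=w=1$. The nominal 95% Wald interval then has coverage near 91.9%, while the percentile interval is almost exact. Thus the overcoverage seen in particular models cannot justify a universal reduction of the nominal level of percentile intervals. If $\tau<1$, percentile intervals undercover in some linear trial.

Dividing $\hat\Sigma$ by $\tau(1+\tau^2)^{1/6}$ brings the mean of its limit within a factor $(1+\tau^{-2})^{1/2}$ of the truth in every model. The next result shows that other summaries, such as an interquartile range, cannot guarantee a smaller factor with probability close to one.

**Theorem 4.** *For each $\tau>0$ there is $\delta_\tau>0$ with the following property. Let $B\ge2$, let $1\le\lambda<(1+\tau^{-2})^{1/2}$, and let $\varphi:\mathbb R^B\to\mathbb R$ be continuous. Put*
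$$\hat v=\varphi\{n^{1/3}(\hat\beta_1^1-\hat\beta_1),\dots,n^{1/3}(\hat\beta_1^B-\hat\beta_1)\}.$$
*Then, in some linear trial,*
$$\liminf_{n\to\infty}\Pr\{\hat v/\Sigma_{11}\notin[1/\lambda,\lambda]\}\ge\delta_\tau .$$

The constant $\delta_\tau$ does not depend on $B$. Table 1 evaluates the formulas above.

Table 1: Sharp constants for $\mathrm{Beta}(a,1)$ weights

| $a$ | $\tau^2$ | Range of $R$ | Constant in Corollary 1(b), $B\to\infty$ | $(1+\tau^{-2})^{1/2}$ |
|---|---|---|---|---|
| 0.414 | 1 | (0.794, 1.587) | 0.794 | 1.414 |
| 0.325 | $x_0$ | (1, 1.755) | 0.755 | 1.325 |
| 0.069 | 7 | (3.5, 4) | 0.500 | 1.069 |

## 5. Conclusion

Under C1–C4, the asymptotic bias of the perturbation variance obeys bounds that are free of the dimension, and these bounds are sharp even among linear randomized trials. A sharper guarantee must restrict the model or use more information about the criterion.

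The upper endpoint is approached with three covariates. Our approach to the lower endpoint uses dimensions tending to infinity, and we do not determine the smallest ratio for a given $p$. That question, and the joint resampling limit for the kernel-imputed estimators, remain open here.

## Supplementary Material

### S1. Regularity conditions

For $t\in\beta_0^\perp$, write $\beta(t)=(\beta_0+t)/|\beta_0+t|$.

**C1.** The function $\pi$ is known and bounded away from zero and one. Both $X$ and $E(Y^4\mid X,A)$ are bounded, $X/|X|$ has a bounded density on the sphere, and $E\xi^4<\infty$.

**C2.** $\nu(x,\theta)=\theta'(1,x')'$, and $\hat\theta$ and each $\hat\theta^b$ converge in probability to the same $\theta_0$.

**C3.** $\beta_0$ uniquely maximizes $\Delta$, and $\Delta\{\beta(t)\}-\Delta(\beta_0)=-t'Ht/2+o(|t|^2)$, with $H$ positive definite on $\beta_0^\perp$.

**C4.** For a norm $L$ of the form (2.1) and all $s,t\in\beta_0^\perp$,
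$$\lim_{h\downarrow0}h^{-1}E\{V(Z,\theta_0)^2\,|d_{\beta(hs)}(X)-d_{\beta(ht)}(X)|\}=L(s-t).$$

### S2. Gaussian tools

We use the following standard facts.

**(G1)** A continuous Gaussian process on $\mathbb R^k$ whose increments between distinct points have positive variance almost surely has at most one maximizer (Kim and Pollard, 1990, Lemma 2.6).

**(G2)** If $f(G)\in L^2$ has Wiener chaos components $f_j$, then $E\{f(G)f(G_\rho)\}=\sum_j\rho^jEf_j^2$. For a measurable set $\mathcal A$, hypercontractivity gives $\Pr(G\in\mathcal A,G_\rho\in\mathcal A)\le\Pr(G\in\mathcal A)^{2/(1+\rho)}$ (Janson, 1997, Chapters 4 and 5).

**(G3)** For a standard normal vector $g$, the Poincaré inequality states that $\operatorname{Var}f(g)\le E|\nabla f(g)|^2$. If $f$ is $\ell$-Lipschitz, then $Ee^{\lambda(f-Ef)}\le e^{\lambda^2\ell^2/2}$ (Boucheron, Lugosi and Massart, 2013, Theorems 3.20 and 5.5).

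Call a continuous process $\Gamma$ on $\mathbb R^k$ *sub-Brownian* if
$$Ee^{\lambda\{\Gamma(s)-\Gamma(t)\}}\le e^{\lambda^2|s-t|/2}\quad\text{for all }\lambda,s,t.$$
Below, $C$ denotes absolute constants. Dudley's inequality (Vershynin, 2018, Theorem 8.1.6) gives, for such a process,
$$\Pr\Big\{\sup_{|t|\le r}|\Gamma(t)-\Gamma(0)|>x(kr)^{1/2}\Big\}\le Ce^{-x^2/C}.\tag{S.1}$$
For a Lévy field, Sudakov's inequality (ibid., Theorem 7.4.1) gives $E\sup_{|t|\le r}U(t)\ge(kr)^{1/2}/C$.

**Lemma 2.** *(a) Let $\Gamma$ be sub-Brownian on $\mathbb R^k$ and let $H\succeq\kappa I$. The maximum of $\Gamma(t)-\Gamma(0)-t'Ht/2$ has expectation at most $C(k^2/\kappa)^{1/3}$. Any maximizer $\hat t$ satisfies*
$$\Pr\{|\hat t|>x(k/\kappa^2)^{1/3}\}\le Ce^{-x^3/C}.$$

*(b) Fix $k$ and $H$. Consider a sequence of finite tuples of processes vanishing at zero, each a uniformly bounded multiple of a sub-Brownian process. Suppose their finite-dimensional distributions converge to those of a tuple of processes satisfying (G1). Then their maximizers under the drift $-t'Ht/2$ converge jointly in distribution and in all moments.*

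*Proof.* Put $r_0=(k/\kappa^2)^{1/3}$, so that $\kappa r_0^2=(kr_0)^{1/2}=(k^2/\kappa)^{1/3}$. By (S.1), the criterion is nonnegative somewhere on $xr_0\le|t|\le2xr_0$ with probability at most $Ce^{-x^3/C}$. Summing over dyadic shells proves the tail bound. Applying (S.1) on $|t|\le xr_0$ then shows that the maximum exceeds $x^2(kr_0)^{1/2}$ with probability at most $Ce^{-x^3/C}$. This proves (a).

In (b), the increment bound gives tightness on compact sets, and (a) gives uniform tails for the maximizers. Apply the argmax theorem (van der Vaart and Wellner, 1996, Theorem 3.2.2) to the sum of the criteria on the product space. ∎

We will apply the Poincaré inequality to such maxima. Represent a field as $\langle\phi(t),g\rangle$, where $g$ is a standard normal sequence and $\|\phi(s)-\phi(t)\|^2$ is the variogram. The gradient of the maximum is $\phi(\hat t)$. This is immediate on finite index sets. The inequality extends along finite sets increasing to a dense set, by (G1) and dominated convergence, because the shell argument bounds the radii of the criterion's upper level sets.

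**Lemma 3.** *Let $U(s,v)$ be a Lévy field on a product of Euclidean spaces. Let $h(v)$ be continuous and independent of $U$, with $\limsup_{|v|\to\infty}h(v)/|v|^2<0$. Then $\Gamma(s)=\max_v\{U(s,v)+h(v)\}$ is sub-Brownian.*

*Proof.* Continuity follows from the almost surely sublinear growth of $U$. Fix $s,\tilde s$ and put $U^\pm(v)=\{U(s,v)\pm U(\tilde s,v)\}/2$. The reflection exchanging $s$ and $\tilde s$ preserves the law of the increments of $U$. It fixes $U^+-U^+(0)$ and changes the sign of $U^-$. These two Gaussian processes are therefore independent.

With $q=U^+-U^+(0)+h$,
$$\Gamma(s)-\Gamma(\tilde s)=\max(q+U^-)-\max(q-U^-).$$
Given $q$, this is an odd function of $U^-$, and it is 2-Lipschitz in the supremum norm. Also $\operatorname{Var}U^-(v)=|s-\tilde s|/4$ for every $v$. Thus (G3) proves the claim for finitely many $v$, and Fatou's lemma completes the proof. ∎

### S3. Proofs of Lemma 1 and Theorem 1

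*Proof of Lemma 1.* By (G1) and Lemma 2, $T$ is well defined and has all moments. It is centered because $G(-\cdot)$ has the law of $G$.

For nondegeneracy, let $M(x)=\max_t\{G(t)-(t-x)'H(t-x)/2\}$, with maximizer $t(x)$. Stationarity of increments gives $t(x)-x\overset d=T$ and $M(x)-G(x)\overset d=M(0)$. The function $M(x)+x'Hx/2$ is convex with subgradient $Ht(x)$. Hence, for $e=H^{-1}c$,
$$M(se)-M(0)=\int_0^s c'\{t(ve)-ve\}\,dv .$$
If $c'T=0$ almost surely, then $M(se)=M(0)$ almost surely. This would make $G(se)$ tight as $s\to\infty$, contradicting $L(e)>0$.

The expansion of $\Psi_c$ follows from (G2). If $w_1=1$, then $c'T$ is a nondegenerate normal variable, contradicting the tail bound in Lemma 2(a).

Finally, put $\gamma=1+\tau^2$ and $\tilde G^b(t)=\gamma^{-2/3}(G+\tau G^b)(\gamma^{1/3}t)$. By homogeneity of $L$, the $\tilde G^b$ have the law of $G$ and are pairwise $\gamma^{-1}$-correlated. Also $T^b=\gamma^{1/3}T(\tilde G^b)$. This gives $\operatorname{Cov}(T^b)$, and (2.2) follows from $E(c'Sc)=E(c'T^1-c'T^2)^2/2$. ∎

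*Proof of Theorem 1.* Normalize $E\xi=1$, and include the original estimator by setting $\xi_i^0=1$. For every $b$ and $\theta$, the criterion
$$\Delta_n^b(\beta,\theta)=n^{-1}\sum_i\xi_i^bV(Z_i,\theta)d_\beta(X_i)$$
has expectation $\Delta(\beta)$, which is continuous by C1. Halfspaces form a VC class and $V$ is affine in $\theta$. The uniform law of large numbers and C2–C3 therefore give consistency.

For $|t|\le h$, the rules $d_{\beta(t)}$ and $d_{\beta_0}$ differ only if $|\beta_0'X|\le h|X|$. This event has probability $O(h)$. Consequently the functions
$$\xi^bV(Z,\theta)(d_{\beta(t)}-d_{\beta_0}),\qquad |t|\le h,\quad|\theta-\theta_0|\le1,$$
have a bounded uniform entropy integral and an envelope whose second and fourth moments are $O(h)$. Their empirical process has expected supremum $O(h^{1/2})$. Together with C3, this gives the rate $n^{-1/3}$ by peeling (van der Vaart and Wellner, 1996, Theorems 2.14.1 and 3.2.5).

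Now consider
$$n^{2/3}\big[\Delta_n^b\{\beta(n^{-1/3}t),\theta_0\}-\Delta_n^b(\beta_0,\theta_0)\big].$$
Its mean tends to $-t'Ht/2$. By C4, the covariance between processes $b$ and $b'$ tends to
$$\{1+\tau^2I(b=b'\ge1)\}\,\{L(s)+L(t)-L(s-t)\}/2 .$$
The fourth moments of the summands add to $O(n^{-2/3})$, so Lyapunov's theorem applies. The bound $E\{V^2|d_{\beta(s)}-d_{\beta(t)}|\}=O(|s-t|)$, which follows from C1, gives asymptotic equicontinuity (ibid., Theorem 2.11.22).

The coefficient of $\theta$ in $V$ has conditional mean zero given $X$. Replacing $\theta_0$ by $\hat\theta^b$ therefore changes the local process by $|\hat\theta^b-\theta_0|O_p(1)=o_p(1)$ on compact sets. The argmax theorem and $\beta(t)=\beta_0+t+O(|t|^2)$ prove (a).

Lemma 1 gives $0<\Psi_c(\rho)<\rho$ for $0<\rho<1$, which proves (b). For (c), take expectations in
$$\Big(B^{-1}\sum_bc'T^b\Big)^2=B^{-1}\sum_b(c'T^b)^2-(1-1/B)\,c'Sc.\qquad∎$$

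### S4. A nearly linear coefficient

**Proposition 1.** *There is a sequence of limit problems with $\Psi_{e_1}(1/2)\to1/2$.*

*Proof.* The criterion (3.2) defines a limit problem with $L(a,u,y)=|(u,y)|+\epsilon^2|(a,u)|$. This has the form (2.1), since a Euclidean norm is a constant times the spherical average of $|t'\omega|$.

Let $K\to\infty$ through integers, with $\epsilon=K^{-1/6}$. For $x\in\mathbb R^d$, define
$$F(a,x)=\max_{u,y}\Big\{U(u,y)+\epsilon W(a,u)-\frac K2|u-x|^2-\frac12|y|^2\Big\},$$
and let $u(a,x)$ be the maximizing $u$. The $a$-coordinate of the maximizer of (3.2) maximizes $\Gamma_K(a)-\kappa a^2/2$, where
$$\Gamma_K(a)=\{F(a,0)-F(0,0)\}/\epsilon .$$
By Lemma 3, $\Gamma_K$ is sub-Brownian. We repeatedly use the fact that a translated Lévy field is a Lévy field plus a centered random constant.

*Step 1: choice of dimensions.* Let $\Lambda_{d,m}=EF(0,0)$ in dimensions $(d,m)$. Restriction to a subspace shows that it is nonnegative and nondecreasing in each index. Lemma 2(a) gives $\Lambda_{d,0}\le C(d^2/K)^{1/3}$. By Lemma 3, the maximum over $u$, before the penalty on $y$, is sub-Brownian in $y$. Hence
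$$0\le\Lambda_{d,m}-\Lambda_{d,0}\le Cm^{2/3}.\tag{S.2}$$

Average over $K^2<d\le2K^2$ and $K\le m<2K$. By telescoping, the average of $\Lambda_{d,m}-\Lambda_{d-1,m}$ is at most $C/K$. The average of $\Lambda_{d-1,m+1}-\Lambda_{d-1,m}$ is at most $CK^{-1/3}$. We can therefore fix $(d,m)$ in this range with
$$(\Lambda_{d,m}-\Lambda_{d-1,m})+(\Lambda_{d-1,m+1}-\Lambda_{d-1,m})\le C\epsilon^2.\tag{S.3}$$

*Step 2: the maximum is insensitive to $x$.* We claim that
$$E|F(a,x)-F(a,0)|\le C\epsilon\,(\epsilon+|x|+|x|^{1/2}).\tag{S.4}$$
By translation and rotation invariance, it suffices to take $a=0$ and $x=se_1$ with $s\ge0$. The idea is to transfer the first coordinate of $u$ to the weakly penalized block. Write $u=(u_1,v)$ and $Q(v,y)=K|v|^2/2+|y|^2/2$, and define
$$\begin{aligned}
F_1(s)&=\max_{v,y}\{U(s,v,y)+\epsilon W(0,s,v)-Q(v,y)\},\\
F_2(s)&=\max_{v,y}\{U(s,v,y)+\epsilon W(0,0,v)-Q(v,y)\},\\
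F_3(s)&=\max_{u_1}\{F_2(u_1)-(u_1-s)^2/2\}.
\end{aligned}$$
The differences $F(0,se_1)-F_1(s)$ and $F_3(s)-F_2(s)$ are nonnegative. Their expectations are the two terms in (S.3). Lemma 3, applied to $W$, gives $E|F_1(s)-F_2(s)|\le\epsilon s^{1/2}$. Thus
$$E|F(0,se_1)-F_3(s)|\le C\epsilon^2+\epsilon s^{1/2}.\tag{S.5}$$

Let $\hat u_1(s)$ be the maximizer defining $F_3(s)$. At $s=0$, the $m+1$ coordinates of $(u_1,y)$ play symmetric roles. By Lemmas 3 and 2(a), their maximizer has expected squared length at most $C(m+1)^{2/3}$. Therefore
$$E\hat u_1(0)^2\le C(m+1)^{-1/3}\le C\epsilon^2 .$$
Furthermore, $\hat u_1(s)-s\overset d=\hat u_1(0)$, and $F_3(s)+s^2/2$ is convex with subgradient $\hat u_1(s)$. Integration gives $E|F_3(s)-F_3(0)|\le C\epsilon s$. Combining this with (S.5) at $s$ and at zero proves (S.4).

*Step 3: the maximizer lies near a sphere.* For $\vartheta>0$, let $K\psi(\vartheta)$ be the maximum defining $F(0,0)$, with the penalty on $u$ multiplied by $\vartheta$. Define $\psi_0(\vartheta)$ in the same way with $y$ fixed at zero. The proof of (S.2) gives $E|\psi(\vartheta)-\psi_0(\vartheta)|\le CK^{-1/3}$.

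By scaling, $\psi_0(\vartheta)\overset d=\vartheta^{-1/3}\psi_0(1)$. By the Poincaré inequality and Lemma 2(a),
$$\operatorname{Var}\{K\psi_0(1)\}\le C(d/K^2)^{1/3}\le C.$$
Also $1/C\le E\psi_0(1)\le C$, where the lower bound follows from Sudakov's inequality on a ball of small fixed radius. Pass to a subsequence on which $E\psi_0(1)\to b_*>0$. Then $\psi(\vartheta)\to b_*\vartheta^{-1/3}$ in $L^1$ for each $\vartheta$.

For $0<h<1$, the definition of $\psi$ gives
$$\frac{\psi(1)-\psi(1+h)}h\le\frac{|u(0,0)|^2}2\le\frac{\psi(1-h)-\psi(1)}h .$$
Letting $K\to\infty$ and then $h\to0$ yields
$$|u(0,0)|^2\to r_*^2:=2b_*/3\quad\text{in }L^1.\tag{S.6}$$

*Step 4: independent shifts give nearly orthogonal maximizers.* Fix $a$. Let $\zeta,\tilde\zeta$ be independent $N(0,I_d)$ vectors, independent of the fields. Put $x=\epsilon\zeta/K$, so that $E|x|^2\le2\epsilon^2$. By (S.4),
$$E|F(a,x)-F(a,0)|\le C\epsilon^{3/2}.\tag{S.7}$$
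Write $\hat u=u(a,x)$ and $\tilde u=u(a,\epsilon\tilde\zeta/K)$. Since $\hat u-x\overset d=u(0,0)$, (S.6) shows that $|\hat u|$ and $|\tilde u|$ tend to $r_*$ in $L^2$.

The function
$$f(\zeta)=F(a,\epsilon\zeta/K)+\epsilon^2|\zeta|^2/(2K)$$
is a maximum of affine functions of $\zeta$, with subgradient $\epsilon\hat u$. Put $f_0=F(a,0)+\epsilon^2d/(2K)$. By (S.7) and $\operatorname{Var}|\zeta|^2=2d\le4K^2$,
$$E|f(\zeta)-f_0|\le C\epsilon^{3/2}.$$

Let $e=\tilde u/|\tilde u|$, chosen arbitrarily if $\tilde u=0$. Given the fields and $\tilde\zeta$, the likelihood ratio of $\zeta\pm e$ with respect to $\zeta$ has second moment $\exp(1)$. By Cauchy–Schwarz, for every $h>0$,
$$\Pr\{|f(\zeta\pm e)-f_0|>h\epsilon\}\le\big[\exp(1)\Pr\{|f(\zeta)-f_0|>h\epsilon\}\big]^{1/2}\to0 .$$
Convexity gives $\epsilon|e'\hat u|\le\max_\pm\{f(\zeta\pm e)-f(\zeta)\}$. Hence $\hat u'\tilde u\to0$ in probability.

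Let $\upsilon,\tilde\upsilon$ be uniform on the sphere of radius $r_*$ in $\mathbb R^d$, independent of each other and of everything else. Since $d\to\infty$, both $\hat u'\upsilon$ and $\upsilon'\tilde\upsilon$ tend to zero in probability. All lengths are bounded in $L^2$, so
$$E|\hat u-\tilde u|,\quad E|\hat u-\upsilon|,\quad E|\upsilon-\tilde\upsilon|\ \longrightarrow\ \sqrt2\,r_*.\tag{S.8}$$

*Step 5: the maximum is nearly linear in $W$.* Write $W(t)=\langle\phi(t),g\rangle$, and put
$$J(a)=E_\upsilon W(a,\upsilon),\qquad N(a)=\epsilon^{-1}E_\zeta F(a,x)-J(a).$$
Subscripts on $E$ indicate the only variables averaged. The gradient of $N(a)$ with respect to $g$ is $E_\zeta\phi(a,\hat u)-E_\upsilon\phi(a,\upsilon)$. Because $\|\phi(s)-\phi(t)\|^2=|s-t|$, its expected squared norm equals
$$E|\hat u-\upsilon|-\tfrac12E|\hat u-\tilde u|-\tfrac12E|\upsilon-\tilde\upsilon| .$$
This tends to zero by (S.8). The Poincaré inequality, conditionally on $U$, gives $E\operatorname{Var}\{N(a)\mid U\}\to0$.

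By translation invariance of $W$, the conditional mean $E\{N(a)\mid U\}$ does not depend on $a$. Thus $N(a)-N(0)\to0$ in $L^2$. Together with (S.7), this proves
$$\Gamma_K(a)-\{J(a)-J(0)\}\to0\quad\text{in }L^1\text{ for every }a.\tag{S.9}$$
The process $J$ is linear in $W$ and has stationary increments. Its variogram is
$$E(a^2+|\upsilon-\tilde\upsilon|^2)^{1/2}-E|\upsilon-\tilde\upsilon|\ \longrightarrow\ (a^2+2r_*^2)^{1/2}-\sqrt2\,r_*.\tag{S.10}$$

*Step 6: maximization over $a$.* Let $\Gamma$ be the centered Gaussian process with $\Gamma(0)=0$ and the limiting variogram in (S.10). Apply (S.9) both to $(U,W)$ and to a $\tfrac12$-correlated copy. The resulting two versions of $\Gamma_K$ converge jointly, in finite-dimensional distributions, to $\tfrac12$-correlated copies of $\Gamma$. By Lemma 2(b), for fixed $\kappa$, their maximizers converge jointly with all moments.

The variogram of $\Gamma$ is infinitely differentiable. Hence $\Gamma$ has a continuous stationary Gaussian derivative $\dot\Gamma$, with variance $1/(2\sqrt2r_*)>0$. The maximizer $\hat a$ of $\Gamma(a)-\kappa a^2/2$ satisfies $\kappa\hat a=\dot\Gamma(\hat a)$. By Lemma 2(a), $\hat a\to0$ in probability as $\kappa\to\infty$. Moreover,
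$$E\dot\Gamma(\hat a)^4\le\Big\{E\sup_{0\le a\le1}\dot\Gamma(a)^8\Big\}^{1/2}\sum_{j\in\mathbb Z}\Pr(j\le\hat a<j+1)^{1/2},$$
which is bounded over $\kappa\ge1$ by the same lemma. Therefore $\kappa\hat a\to\dot\Gamma(0)$ in $L^2$.

The derivatives at zero of the two copies have correlation $1/2$. Choosing $\kappa$ large and then $K$ large proves the proposition. ∎

### S5. A noise sensitive coefficient

**Proposition 2.** *There is a sequence of limit problems on $\mathbb R^2$ with $\Psi_{e_1}(1/2)\to0$.*

*Proof.* Let $W_1,W_2$ be independent two-sided Brownian motions. For $K,\ell\ge1$, use the criterion $Kg(y)+h(a,y)$, where
$$g(y)=W_1(y)-y^2/2,\qquad h(a,y)=W_2(a+\ell y)-a^2/2 .$$
Its variogram is $K^2|y|+|a+\ell y|$. Let $y_0$ maximize $g$, and let $a_*(s)$ maximize $W_2(a+s)-a^2/2$.

The joint maximizer $(\hat a,\hat y)$ satisfies
$$h(\hat a,\hat y)-h(0,y_0)\ge K\{g(y_0)-g(\hat y)\}\ge-g(\hat y).$$
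It therefore lies in the set $\{g+h\ge W_2(\ell y_0)\}$. This set does not depend on $K$, and its radius has all moments by (S.1). As $K\to\infty$, the first inequality forces $\hat y\to y_0$. Since $y_0$ is independent of $W_2$, the maximizer $a_*(\ell y_0)$ is almost surely unique. Hence $\hat a\to a_*(\ell y_0)$ almost surely and in $L^2$. This limit is centered, with variance $Ea_*(0)^2>0$.

Use tildes for a $\tfrac12$-correlated copy. The covariance of the two limits is
$$E\,q\{\ell(y_0-\tilde y_0)\},\qquad\text{where } q(s)=E\{a_*(s)\tilde a_*(0)\}.$$
The function $q$ is bounded and vanishes at infinity. Indeed, restricting both maximizations to $|a|\le|s|/2$ makes the maximizers independent and centered, and changes them by $o(1)$ in $L^2$.

The law of $y_0$ is continuous (Chernoff, 1964). Partition the line into $j$ intervals, each of probability $1/j$. By (G2), $\Pr(y_0=\tilde y_0)\le j\cdot j^{-4/3}$ for every $j$, so this probability is zero. By dominated convergence, the covariance tends to zero as $\ell\to\infty$. Choose $\ell$ large and then $K$ large. ∎

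### S6. Proof of Theorem 2

**Lemma 4.** *Given a limit problem on $\mathbb R^k$, $k\ge2$, with $H=I$, there are linear trials with $p=k+1$ whose vectors $(T,T^1,\dots,T^B)$ converge to that of the given problem. The convergence is in distribution and in all moments, for every $\tau$ and $B$.*

*Proof.* Approximate $\mu$ weakly by measures $h(\omega)d\omega$, with $h$ smooth and positive. For each $h$, take three independent variables:

- $\Omega$ on the sphere, with density proportional to $h^2$;
- $Q$, with a smooth density supported in $[1,2]$;
- $X_p$, with a smooth, compactly supported density $f$ such that $f(0)>0$.

Set $\tilde X=Q\,\Omega/h(\Omega)$ and $X=(\tilde X',X_p)'$. Then $X$ has a smooth, compactly supported density. In the corresponding trial, C1 and C2 hold with $\theta_0=0$, and
$$E(V\mid X)=X_p,\qquad E(V^2\mid X)=2X_p^2+4\sigma^2 .$$
For $\beta\ne\beta_0$, we have $\Delta(\beta_0)-\Delta(\beta)=E\{|X_p|I(d_\beta\ne d_{\beta_0})\}>0$. Since $d_{\beta(t)}=I(X_p+t'\tilde X\ge0)$, integrating over $X_p$ verifies C3 and C4 with
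$$H=f(0)E(\tilde X\tilde X')=c_1I,\qquad L(t)=4\sigma^2f(0)E|t'\tilde X|=c_2\sigma^2\int|t'\omega|h(\omega)\,d\omega .$$
Here $c_1,c_2>0$ do not depend on $\sigma$. Choose $\sigma^2=c_1^2/c_2$ and divide the limiting criterion by $c_1$. Its drift is then $-|t|^2/2$, and its variogram converges to the given one. Lemma 2(b) finishes the proof. ∎

A linear change of variables reduces any limit problem to $H=I$, and a rotation makes any given contrast proportional to $e_1$. Rotating $\tilde X$ preserves the class of linear trials. Changing $\sigma$ multiplies $(T,T^1,\dots,T^B)$, in law, by a factor proportional to $\sigma^{2/3}$. Finally, $\Psi_c(1/2)=\operatorname{Corr}(c'T^1,c'T^2)$ when $\tau=1$. Lemma 4 therefore transfers Propositions 1 and 2 to linear trials.

Part (b) of Theorem 2 follows at once. Part (a) follows from
$$\Psi_c(1/2)\le w_1/2+(1-w_1)/4 .$$

For (c), note that $w_1\to1$ implies $\Psi_c(\rho)\to\rho$. Likewise, $\Psi_c(1/2)\to0$ forces every $w_j\to0$, and hence $\Psi_c(\rho)\to0$ for all $\rho<1$. By (2.2), the two propositions approach the two endpoints of (3.1).

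Given a value inside (3.1), take one limit problem with a smaller ratio and one with a larger ratio. Form their direct sum by adding independent criteria on the product space. Lemma 4 gives a single linear trial having contrasts on both sides of the chosen value. Since $R$ is continuous in $c\ne0$, some contrast attains that value. Rotate it to $e_1$. ∎

### S7. Proofs for Section 4

*Proof of Corollary 1.* The lower endpoint of (3.1) is at least one exactly when $\tau^6\ge1+\tau^2$. For Beta weights, $\tau^2\ge x_0$ is equivalent to $(a+1)^2\le1+1/x_0=x_0^2$. For (b), substitute the lower endpoint in Theorem 1(c). Theorem 2(c) gives necessity in (a) and optimality in (b). ∎

**Lemma 5.** *Fix $\tau>0$ and $w\in[0,1]$. There is a sequence of linear trials with $\Sigma_{11}=1$ such that, for every $B$,*
$$(T_1,T_1^1,\dots,T_1^B)\to(\eta,\ \eta_0+R_w^{1/2}\eta_1,\ \dots,\ \eta_0+R_w^{1/2}\eta_B)$$
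*in distribution and in second moments. Here $(\eta,\eta_0)$ is centered normal with variances $1$ and $w(1+\tau^2)^{-1/3}$. The variables $\eta_1,\eta_2,\dots$ are iid $N(0,1)$ and independent of this pair.*

*Proof.* Take one problem from each of Propositions 1 and 2, and standardize their first coordinates to have variance one. Form the direct sum of $j$ copies of each. Give these coordinates contrast weights $(w/j)^{1/2}$ and $\{(1-w)/j\}^{1/2}$, respectively.

The blocks are independent, so the central limit theorem gives a joint normal limit as $j\to\infty$. Now move along the sequences in the two propositions. By Lemma 1, each perturbed contrast has variance $(1+\tau^2)^{2/3}$, and the covariance of two distinct ones tends to $w(1+\tau^2)^{-1/3}$. Their common covariance with the unperturbed contrast converges along a subsequence.

The limit is a normal sequence that is exchangeable in $b$. Taking $\eta_0$ to be the $L^2$ limit of its averages over $b$ gives the stated representation. Lemma 4 and a diagonal argument produce the trials, and adjusting $\sigma$ makes $\Sigma_{11}=1$. ∎

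*Proof of Theorem 3.* Use the trials of Lemma 5. Let $S_B$ be the sample variance of $T_1^1,\dots,T_1^B$. For $B\ge B_0$, it is the average of the sample variances of all subsets of size $B_0$. Hence
$$E|S_B-R_w|\le E|S_{B_0}-R_w|.$$
Along the sequence, the right side tends to $R_wE|\chi^2_{B_0-1}/(B_0-1)-1|$, which is small for large $B_0$. Also $T_1\xrightarrow{d}N(0,1)$. Choose $B_0$ large, then a trial far along the sequence, and apply Theorem 1(a). This proves (a).

For (b), consider the fraction of the $T_1^b$ that are negative, and the fraction that are nonpositive. Since the $T_1^b$ are conditionally iid, each fraction is within $B_0^{-1/2}$ in $L^2$ of the corresponding fraction among the first $B_0$. Along the sequence, both of the latter converge in law to one variable, which is within $B_0^{-1/2}$ in $L^2$ of $\Phi(-\eta_0/R_w^{1/2})$.

Up to rounding of order $1/B$, coverage is determined by whether these fractions lie between $\alpha/2$ and $1-\alpha/2$. With the same order of choices as before, the coverage is therefore arbitrarily close to $\Pr(|\eta_0|\le zR_w^{1/2})$. This is the stated expression. ∎

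*Proof of Theorem 4.* Apply Lemma 5 with $w=0$ and $w=1$, and change $\sigma$ so that $\Sigma_{11}=1/R_w$. The differences $(T_1^b-T_1)_{b\le B}$ then converge to a law $P_w$ of the form $(\chi_w+\eta_b)_{b\le B}$. Here $\chi_w=(\eta_0-\eta)/R_w^{1/2}$ is centered normal and independent of $\eta_1,\dots,\eta_B$, and
$$\frac{\{1-(1+\tau^2)^{-1/6}\}^2}{R_w}\le\operatorname{Var}\chi_w\le\frac4{R_w}.$$
These variances lie in a compact subset of $(0,\infty)$ depending only on $\tau$. The total variation distance between $P_0$ and $P_1$ is at most that between the laws of $\chi_0$ and $\chi_1$. It is therefore at most $1-4\delta_\tau$, for some $\delta_\tau>0$ that does not depend on $B$.

Because $R_0/R_1=1+\tau^{-2}>\lambda^2$, the closed sets
$$\mathcal A_w=\{x:R_w\varphi(x)\in[1/\lambda,\lambda]\},\qquad w=0,1,$$
are disjoint. Hence $P_0(\mathcal A_0)+P_1(\mathcal A_1)\le2-4\delta_\tau$, and $P_w(\mathcal A_w)\le1-2\delta_\tau$ for at least one $w$. By the portmanteau theorem, some trial in that sequence gives $\mathcal A_w$ probability at most $1-\delta_\tau$ under the law of $(T_1^b-T_1)_{b\le B}$. Theorem 1(a) and a second application of the portmanteau theorem complete the proof. ∎
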